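\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\e}{{\mathbb{E}}}
\newcommand{\p}{{\mathbb{P}}}

\allowdisplaybreaks
\begin{document}

\title{Source Coding for a Wiener Process:\\ A Short Proof of the MSE Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liyanaarachchi, Cosandal and Ulukus monitor a Wiener process without quantization errors by using two constant thresholds, two thresholds that move at speed $\mu$, and four codewords. They express the mean squared error (MSE) as a ratio of moments, and evaluate this ratio for large $\mu$ through the Laplace transform and the first four moments of a hitting time. We give a short, self-contained proof of both results that never uses the distribution of the hitting time. It rests on one observation: while the sampler waits for a moving threshold, the time waited is at most $1/\mu$ times the magnitude of the current error. For fixed threshold levels and positive code lengths, the ratio formula holds for every $\mu>0$, and the closed form holds with error $O(1/\mu)$ as $\mu\to\infty$.
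\end{abstract}

\section{Introduction}
The Wiener process is the basic model for remote estimation in continuous time. A sampler observes the process $W_t$ and sends updates to a monitor, which keeps an estimate $\hat{W}_t$. Performance is measured by the mean squared error (MSE),
\begin{align}\label{eqn:def}
    \e[\Delta_{mse}]=\limsup_{T\to\infty}\frac{1}{T}\e\left[\int_0^T(W_t-\hat{W}_t)^2\,dt\right].
\end{align}

The work in \cite{LCU} shows that four codewords, together with their timing, suffice to convey the samples exactly, even though every bit takes time to transmit. If the process escapes from a prescribed interval during a transmission, a threshold moving at speed $\mu$ is sent after it, and the meeting time reveals the value of the sample. The main result of \cite{LCU} is the MSE of this scheme. It is given as a ratio of moments in \cite[Theorem~1]{LCU}, and in closed form for large $\mu$ in \cite[Theorem~2]{LCU}.

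The proof in \cite{LCU} quotes a fourth-moment identity for unbounded stopping times, the renewal reward theorem, and the Laplace transform of a hitting time of Brownian motion with drift. It extracts four moments from the transform and expands the powers of the sample in terms of them. It then integrates against the Gaussian overshoot, drops the terms that vanish for large $\mu$, and reassembles the others into Gaussian tail moments.

We obtain these tail moments directly. Until the moving threshold catches the process, the error has magnitude at least $\mu$ times the time waited. Hence, waiting raises the second and fourth moments of the error by at most $1/\mu$ and $6/\mu$ times an absolute moment of \emph{lower} order. This bounds the fourth moment, which justifies optional stopping. It also shows that, for large $\mu$, the sample may be replaced by the Gaussian value at which the wait began.

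Our contributions are as follows: (i) We prove both MSE formulas from this estimate, for all non-negative threshold levels and positive code lengths, using only textbook tools. (ii) We state the large-$\mu$ formula precisely, as a limit with error $O(1/\mu)$ when the other parameters are fixed. (iii) We prove the remaining theorem of \cite{LCU}, on optimal real-valued code lengths, by scaling, without its numerical verification.

\section{Related Work}
The work in \cite{SPU} finds the optimal sampler when the samples are real numbers and the delays are i.i.d.\ and independent of the process. We follow \cite{SPU} and \cite{LCU} in turning the integrated squared error into a fourth moment. The reference \cite{TST} treats unknown delay statistics and accounts for the error between consecutive sampling times. We borrow this decomposition, whereas \cite{LCU} works between delivery times.

Among works with finite codebooks, \cite{GK} shows that one bit per threshold crossing is optimal under a rate constraint when the channel has no delay, and \cite{CLU} studies single bit quantization with delay under periodic sampling.

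In probability theory, it is a classical device to combine Wald-type identities with the equation of a boundary in order to control a stopping time; see \cite{CRT,Shepp} for square-root boundaries. Our estimate applies this device to a linear boundary.

The closest work is \cite{LCU} itself, which contains the only earlier proof that we know. The scheme, the formulas, and the observation that the code lengths are i.i.d.\ are all due to \cite{LCU}. Our contribution is the shorter derivation.

\section{Monotone Function Thresholds}\label{sec:mono}
We now recall the scheme of \cite{LCU}. Fix levels $a,b\geq0$, a speed $\mu>0$, and code lengths $l_1,\ldots,l_4\in(0,\infty)$. A codeword of length $l$ occupies the channel for $l$ units of time.

A \emph{cycle} runs from one sample to the next. It is determined by the length $l$ of the codeword sent at its start, and by the increment $V_t$ of the process since its start, which is a standard Wiener process. Let $X=V_l$. After the delivery, the sampler waits for the time $\tau$, defined as the first $t\geq0$ such that
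\begin{align}\label{eqn:rule}
    V_{l+t}=\begin{cases}
    a\sqrt{l}+\mu t, & \text{if } X>a\sqrt{l},\\
    a\sqrt{l}\ \text{ or }-b\sqrt{l}, & \text{if } -b\sqrt{l}\leq X\leq a\sqrt{l},\\
    -b\sqrt{l}-\mu t, & \text{if } X<-b\sqrt{l}.
    \end{cases}
\end{align}
Label the four outcomes $J=1,2,3,4$ in the order written. In particular, the events $\{J=1\}=\{X>a\sqrt{l}\}$ and $\{J=4\}=\{X<-b\sqrt{l}\}$ are determined by $X$. The duration of the cycle, the sampled increment and the next code length are
\begin{align}
    \sigma=l+\tau,\qquad Y=V_\sigma,\qquad C=l_J.
\end{align}
The length $C$ is denoted by $C(Y)$ in \cite{LCU}.

Let $W_t$ be a standard Wiener process. Start with $S_0=Z_0=0$ and any fixed $L_0\in\{l_1,\ldots,l_4\}$. Cycle $n$ uses the length $L_n$ and the path $V^{(n)}_t=W_{S_n+t}-W_{S_n}$. We denote its values of $(\sigma,Y,C)$ by $(\sigma_n,Z_{n+1},L_{n+1})$, and set $S_{n+1}=S_n+\sigma_n$. The monitor recovers each increment from the label and the timing through \eqref{eqn:rule}. Its estimate starts at zero and changes to $W_{S_n}$ at time $S_n+L_n$. The sampling rate (SR) is the almost sure limit of $N(T)/T$, where $N(T)=\max\{n:S_n\leq T\}$.

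\section{Main Results}
Write $\e[U;A]$ for the expectation of $U$ times the indicator of the event $A$, and let $\phi$ be the standard normal density. Define the probability mass function (PMF) $P=\{p_1,p_2,p_3,p_4\}$ by
\begin{align}
    p_1&=\int_a^\infty\phi(x)\,dx, & p_2&=\int_{-b}^a\frac{x+b}{a+b}\,\phi(x)\,dx,\nonumber\\
    p_4&=\int_b^\infty\phi(x)\,dx, & p_3&=\int_{-b}^a\frac{a-x}{a+b}\,\phi(x)\,dx,
\end{align}
with $p_2=p_3=0$ if $a=b=0$. Lemma~\ref{lem:cycle} contains all that we need about a single cycle. We prove it in Appendix~\ref{appen:cycle}.

\begin{lemma}\label{lem:cycle}
Fix $l>0$ and $\mu>0$, and let $m=(2+a+b)\sqrt{l}+6/\mu$. Then, $\sigma$ is almost surely finite, $\p(J=i)=p_i$ for every $i$, $\e[Y^4]\leq m^4$, and
\begin{align}\label{eqn:wald}
    \e[\sigma]=\e[Y^2],\qquad \e\left[\int_0^\sigma V_t^2\,dt\right]=\frac{\e[Y^4]}{6}.
\end{align}
Moreover, for $i\in\{1,4\}$ and $k\in\{2,4\}$,
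\begin{align}\label{eqn:replace}
    0\leq\e[Y^k-X^k;J=i]\leq\binom{k}{2}\frac{m^{k-1}}{\mu}.
\end{align}
\end{lemma}

In the next two theorems, $(\tau,Y,C)$ belong to a cycle whose initial length $L$ is independent of $V$ and is drawn from $l_1,\ldots,l_4$ according to $P$. The proofs are in Appendices~\ref{appen:ratio} and~\ref{appen:closed}.

\begin{theorem}\label{thrm:ratio}
For all $a,b\geq0$, $l_1,\ldots,l_4>0$ and $\mu>0$,
\begin{align}\label{eqn:ratio}
    \e[\Delta_{mse}]=\frac{\e[Y^4]+6\e[CY^2]}{6\e[\tau+L]},\quad
    \text{SR}=\frac{1}{\e[\tau+L]}.
\end{align}
The upper limit in \eqref{eqn:def} is a limit, and the time-averaged squared error converges almost surely to the same value.
\end{theorem}

For the closed form, we keep the constants of \cite{LCU},
\begin{align}
    \tilde{A}&=\int_a^\infty x^2\phi(x)\,dx,\qquad \tilde{B}=\int_b^\infty x^2\phi(x)\,dx,\\
    \tilde{X}&=\int_{-b}^a x^4\phi(x)\,dx,\\
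    D&=\tilde{A}+p_2a^2+p_3b^2+\tilde{B},\\
    K&=\frac{3+p_2a^4+p_3b^4-\tilde{X}}{6D},
\end{align}
and the PMF $\tilde{P}=\{\tilde{p}_1,\ldots,\tilde{p}_4\}=\{\frac{\tilde{A}}{D},\frac{p_2a^2}{D},\frac{p_3b^2}{D},\frac{\tilde{B}}{D}\}$ on the four code lengths.

\begin{theorem}\label{thrm:closed}
Fix $a,b\geq0$ and $l_1,\ldots,l_4>0$. As $\mu\to\infty$,
\begin{align}
    \e[\Delta_{mse}]&=K\frac{\e_P[L^2]}{\e_P[L]}+\e_{\tilde{P}}[L]+O(1/\mu),\label{eqn:closed}\\
    \text{SR}&=\frac{1}{D\e_P[L]}+O(1/\mu).\label{eqn:sr}
\end{align}
\end{theorem}

\begin{remark}
In \cite[Theorem~2]{LCU}, \eqref{eqn:closed} is written as an equality for sufficiently large $\mu$. What is derived there is the limit, and the error term cannot be removed in general. For example, let $a=b=0$, $l_i=1$ and $\kappa=\sqrt{2/\pi}$. The expansions in \cite[Appendix~C]{LCU} give $\e[\tau+L]=\e[Y^2]=1+\kappa/\mu$ and $\e[Y^4]=3+12\kappa/\mu+O(\mu^{-2})$. The MSE is then $\frac{3}{2}+\frac{3\kappa}{2\mu}+O(\mu^{-2})$. Our proofs do not use this example.
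\end{remark}

\begin{remark}
The sampling rate is printed as $D\e_P[L]$ in \cite[Theorem~2]{LCU}. This is a misprint for its reciprocal, which is the value that the proof and the rate constraint in \cite{LCU} use.
\end{remark}

\section{Optimal Source Codes}
For fixed $a,b\geq0$ and a maximum sampling rate $f_{max}\in(0,\infty]$, the relaxed design problem of \cite{LCU} is to minimize the limiting MSE,
\begin{align}
    F(l_1,\ldots,l_4)=K\frac{\e_P[L^2]}{\e_P[L]}+\e_{\tilde{P}}[L],
\end{align}
over real code lengths, subject to
\begin{align}\label{eqn:constraints}
    \sum_{i=1}^4 2^{-l_i}\leq1,\qquad \e_P[L]\geq\frac{1}{Df_{max}}.
\end{align}
The next statement is \cite[Theorem~3]{LCU}. It is obtained there for $a=b$ from the Karush-Kuhn-Tucker conditions and a numerical check of a sign. Appendix~\ref{appen:kraft} derives it from homogeneity.

\begin{theorem}\label{thrm:kraft}
Every minimizer of this relaxed problem meets at least one constraint in \eqref{eqn:constraints} with equality. The same holds under the restriction $l_1=l_4$, $l_2=l_3$ imposed in \cite{LCU}.
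\end{theorem}

\section{Conclusion}
We derived the MSE of the monotone function thresholding scheme without computing the distribution of any hitting time. A pathwise bound on the waiting time gave both the integrability behind the exact formula and the $O(1/\mu)$ error of the closed form. We have analyzed a given scheme and estimator, and make no claim about their optimality among all causal codes.

\appendices

\section{Proof of Lemma \ref{lem:cycle}}\label{appen:cycle}
We use two textbook facts \cite{RY}: a continuous martingale remains a martingale when stopped, and it converges in $L^4$ if it is bounded in $L^4$.

Let $M_t=V_{\sigma\wedge t}$. By It\^o's formula, $V_t^2-t$ and $V_t^4-6\int_0^tV_s^2\,ds$ are martingales. Since $\sigma\geq l$, for $r\in\{0,l\}$, $t\geq l$, and any event $A$ determined by time $r$, we have
\begin{align}
    \e[M_t^2-V_r^2;A]&=\e[(\sigma\wedge t)-r;A],\label{eqn:m2}\\
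    \e[M_t^4-V_r^4;A]&=6\int_r^t\e[M_s^2;A\cap\{\sigma>s\}]\,ds.\label{eqn:m4}
\end{align}
In particular, $u=\e[M_t^4]^{1/4}$ is finite.

Take $r=l$, and let $A$ be $\{J=1\}$, $\{J=4\}$, or their union $H$. On $A$, the path stays beyond the moving threshold from time $l$ until time $\sigma$. Therefore,
\begin{align}\label{eqn:key}
    (\sigma\wedge t)-l\leq\frac{|M_t|}{\mu}\qquad\text{on }A.
\end{align}
Since $M^2$ is a submartingale, replacing $M_s^2$ by $M_t^2$ can only increase the right side of \eqref{eqn:m4}, which then becomes $6\e[M_t^2((\sigma\wedge t)-l);A]$. Thus, \eqref{eqn:m2}--\eqref{eqn:key} give
\begin{align}
    0&\leq\e[M_t^2-X^2;A]\leq\frac{\e[|M_t|]}{\mu}\leq\frac{u}{\mu},\label{eqn:b2}\\
    0&\leq\e[M_t^4-X^4;A]\leq\frac{6\e[|M_t|^3]}{\mu}\leq\frac{6u^3}{\mu}.\label{eqn:b4}
\end{align}
Outside $H$, we have $|M_t|\leq(a+b)\sqrt{l}$. As $\e[X^4]=3l^2$, \eqref{eqn:b4} with $A=H$ yields
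\begin{align}
    u^4\leq c^4+\frac{6u^3}{\mu},\qquad\text{where } c=(2+a+b)\sqrt{l}.
\end{align}
Hence, $u\leq c+6/\mu=m$ for every $t\geq l$ (if $u>c$, divide by $u^3$).

Now, \eqref{eqn:m2} with $r=0$ gives $\e[\sigma\wedge t]\leq m^2$, so $\sigma$ is almost surely finite. The martingale $M$ is bounded in $L^4$, so $M_t\to Y$ in $L^4$ and $\e[Y^4]\leq m^4$. Letting $t\to\infty$ in \eqref{eqn:m2} and \eqref{eqn:m4} with $r=0$ proves \eqref{eqn:wald}. Doing so in \eqref{eqn:b2} and \eqref{eqn:b4} proves \eqref{eqn:replace}.

Finally, $X/\sqrt{l}$ is standard normal, which gives $p_1$ and $p_4$. If $a+b>0$, then outside $H$ we have $Y\in\{a\sqrt{l},-b\sqrt{l}\}$, and $\e[Y|X]=X$ forces $\p(J=2|X)=(X/\sqrt{l}+b)/(a+b)$. Integrating this probability and its complement over $-b\leq X/\sqrt{l}\leq a$ gives $p_2$ and $p_3$.

\section{Proof of Theorem \ref{thrm:ratio}}\label{appen:ratio}
Let $\mathcal{G}_n$ be the history of $W$ up to $S_n$. By the strong Markov property, $V^{(n)}$ is a Wiener process independent of $\mathcal{G}_n$. By Lemma~\ref{lem:cycle}, $S_{n+1}$ is then finite, and the law of $L_{n+1}$ given $\mathcal{G}_n$ is $P$. Hence, for $n\geq1$, the pair $(L_n,V^{(n)})$ is distributed as $(L,V)$ and is independent of $\mathcal{G}_{n-1}$.

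At time $t$ into cycle $n$, the error is $V^{(n)}_t+Z_n$ if $t<L_n$, and $V^{(n)}_t$ afterwards. The integrated squared error of the cycle is therefore
\begin{align}
    R_n=\int_0^{\sigma_n}\big(V^{(n)}_t\big)^2dt+2Z_n\int_0^{L_n}V^{(n)}_t\,dt+L_nZ_n^2.
\end{align}
All three terms are integrable by Lemma~\ref{lem:cycle}, and the middle one has mean zero given $\mathcal{G}_n$. For $n\geq2$, the pair $(Z_n,L_n)$ is distributed as $(Y,C)$, so \eqref{eqn:wald} gives
\begin{align}
    \e[R_n]=\frac{\e[Y^4]}{6}+\e[CY^2]=:\rho.
\end{align}

It remains to pass to the time average. Neighboring cycles are dependent, so we give the argument in full. For $n\geq2$, the pair $(R_n,\sigma_n)$ is a fixed function of $(L_{n-1},V^{(n-1)})$. These pairs thus have a common law, and the $n$th is independent of $\mathcal{G}_{n-2}$, which determines all pairs with index at most $n-3$. The strong law of large numbers, applied to each residue class modulo $3$, gives almost surely
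\begin{align}
    \frac{1}{n}\sum_{k<n}R_k\to\rho,\qquad \frac{S_n}{n}\to\e[\tau+L].
\end{align}
Consequently, $N(T)/T\to1/\e[\tau+L]$. The integral $I_T=\int_0^T(W_t-\hat{W}_t)^2dt$ lies between $\sum_{k<N(T)}R_k$ and $\sum_{k\leq N(T)}R_k$, so $I_T/T\to\rho/\e[\tau+L]$ almost surely.

Every cycle lasts at least $l_*=\min_il_i$. Hence, for $T\geq l_*$, $I_T/T$ is at most $2/l_*$ times the average of $R_0,\ldots,R_{\lfloor T/l_*\rfloor}$. These averages are uniformly integrable, because the $R_k$ are integrable and have at most three distinct laws. Thus, $\e[I_T]/T$ has the same limit, which proves \eqref{eqn:ratio}.

\section{Proof of Theorem \ref{thrm:closed}}\label{appen:closed}
Condition on $L$. For $J=2$ and $J=3$, $Y$ equals $a\sqrt{L}$ and $-b\sqrt{L}$, respectively. For $J=1$ and $J=4$, \eqref{eqn:replace} lets us replace $Y$ by $X\sim\mathcal{N}(0,L)$ in the second and fourth moments at a cost of $O(1/\mu)$, since $m$ is bounded for $\mu\geq1$. Averaging over $L$, we obtain
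\begin{align}
    \e[Y^2;J=i]&=D\tilde{p}_i\,\e_P[L]+O(1/\mu),\label{eqn:y2}\\
    \e[Y^4]&=6KD\,\e_P[L^2]+O(1/\mu),\label{eqn:y4}
\end{align}
where the two Gaussian tails contribute $3-\tilde{X}$ to $6KD$. Summing \eqref{eqn:y2} with weights $1$ and $l_i$, and using \eqref{eqn:wald}, gives
\begin{align}
    \e[\tau+L]&=D\,\e_P[L]+O(1/\mu),\label{eqn:len}\\
    \e[CY^2]&=D\,\e_P[L]\,\e_{\tilde{P}}[L]+O(1/\mu).\label{eqn:cy}
\end{align}
Since $D\e_P[L]>0$, substituting \eqref{eqn:y4}--\eqref{eqn:cy} into \eqref{eqn:ratio} proves \eqref{eqn:closed} and \eqref{eqn:sr}.

\section{Proof of Theorem \ref{thrm:kraft}}\label{appen:kraft}
Kraft's inequality forces all $l_i>0$, so $F>0$ at every feasible point. The quantities $K$, $D$, $p_i$ and $\tilde{p}_i$ do not depend on the lengths. Therefore, multiplying all lengths by $s>0$ multiplies $F$ by $s$, and it preserves equalities between lengths. If both constraints in \eqref{eqn:constraints} were strict at a minimizer, some $s<1$ would give a feasible point with smaller $F$, a contradiction.

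\end{document}
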